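# A Sharp Sobolev Threshold for the Vector Field Relaxation of Euler's Elastica Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting and penalty methods for Euler's elastica model replace the unit normal $\nabla u/|\nabla u|$ of an image by a field $p$ with $|p|\le1$ and $p\cdot\nabla u=|\nabla u|$. We determine when this substitution preserves the continuous model. On a bounded Lipschitz domain, let $u$ range over $W^{1,q}$ and $\operatorname{div}p$ over $L^r$. If $1/q+1/r>1$, the $L^1$ lower semicontinuous envelope of the energy is a multiple of the total variation, in every dimension $n\ge2$. The reason is that every $BV$ image can be approximated, together with its total variation, by continuous images for which $\operatorname{div}p=0$ almost everywhere on $\{\nabla u\neq0\}$. If $1/q+1/r\le1$, the energy is lower semicontinuous, and in the plane its envelope is exactly the relaxed elastica functional. Thus the planar model on $H^1\times H(\operatorname{div})$ relaxes to Euler's elastica model. On $W^{1,q}\times H(\operatorname{div})$ with any $q<2$, and hence on $BV\times H(\operatorname{div})$, it relaxes to the Rudin–Osher–Fatemi model, whatever the curvature weight. We also give regularized planar problems that have minimizers and whose optimal values converge to that of the elastica model.

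**Key words.** Euler's elastica model, total variation, Lavrentiev phenomenon, relaxation, convex integration, penalty method

**AMS subject classifications.** 49J45, 49Q20, 68U10, 94A08

## 1. Introduction

Euler's elastica model restores an image by solving

$$
\min_u\ \int_\Omega\Big(a+b\Big(\operatorname{div}\frac{\nabla u}{|\nabla u|}\Big)^2\Big)|\nabla u|\,dx+\frac\lambda2\int_\Omega(\mathcal Ku-u_0)^2\,dx. \tag{1.1}
$$

Here $a,b,\lambda>0$, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $u_0$ is the observation and $\mathcal K$ is a linear operator. The first integral charges each level line for its length and its squared curvature. The curvature term is all that distinguishes (1.1) from the Rudin–Osher–Fatemi (ROF) model [21], and it is the reason for using (1.1) to continue edges across occlusions [15, 22].

The unit normal is undefined where $\nabla u=0$. A standard remedy is to replace it by a second unknown $p$ subject to

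$$
|p|\le1,\qquad p\cdot\nabla u=|\nabla u|. \tag{1.2}
$$

Ballester et al. [5] used this device and proved existence for a modified energy with a mollified curvature weight. It also underlies the augmented Lagrangian method of Tai, Hahn and Chung [24]. Deng, Glowinski and Tai [8] pose the resulting problem, formally, for $(u,p)\in H^1\times H(\operatorname{div})$. He, Wang and Chen [10] pose it on $BV\times H(\operatorname{div})$ and then study smoothing and penalty approximations of its discretization.

The analytical literature starts from a different object, the lower semicontinuous envelope of the energy of $C^2$ sets or functions [3, 6, 7, 16, 17]. We know of no earlier identification of the envelope of the formulation (1.2). Such an identification is needed to know whether these methods start from a formulation of (1.1) at all. We show that the answer is different for the spaces of [8] and [10].

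Let $u$ range over $W^{1,q}$ and $\operatorname{div}p$ over $L^r$, where $1\le q,r\le\infty$. Our contributions are the following.

- If $1/q+1/r>1$, the envelope of the energy is $a$ times the total variation, in every dimension $n\ge 2$ (Theorem 3.4). The approximating pairs are continuous, satisfy (1.2) exactly, and have zero bending energy. If also $r<n$, the envelope is unchanged when we require $\nabla u\ne0$ almost everywhere, so that $p=\nabla u/|\nabla u|$ (Corollary 3.5). Hence the original functional in (1.1) is affected too.
- If $1/q+1/r\le1$, the energy is lower semicontinuous in every dimension (Theorem 3.7). In the plane its envelope equals the relaxed elastica functional on all of $L^1(\Omega)$ (Theorem 3.10). The planar classification is therefore complete, including the critical line.
- Under a standard coercivity assumption on $\mathcal K$, minimizing sequences for the continuous model of [8] accumulate only at relaxed elastica solutions. Those for the continuous model of [10] accumulate only at ROF solutions (Theorem 4.2). Small quadratic terms give existence of minimizers for the former model, and a consistent biconvex penalty problem (Theorems 4.4 and 4.5).

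The first result is proved by convex integration. We use two oscillations, one of which changes only $|\nabla u|$ to leading order, and the other only the curvature. The second is a corrugation in the spirit of Nash [20]. The product of these two quantities then behaves like the determinant of a diagonal matrix. The closest earlier ideas are staircase laminates [9, 12], Sobolev maps with vanishing Jacobian [11, 14], and the iterative reduction of a fractional power of the Jacobian defect in [13]. A failure below a Hölder duality exponent also occurs for the transport equation [19]. For the second result, the semicontinuity argument follows Ambrosio and Masnou [3]. Smoothing and stacking finitely many level lines is the strategy of [6, 16].

Section 2 defines the problems to be compared. Section 3 identifies the envelopes, and section 4 treats minimizers and penalty problems. Section 5 shows by examples that the gap between the two cases is positive.

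## 2. Admissible classes and relaxation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. Divergences are distributional, and $H(\operatorname{div})$ is the space of $L^2$ fields with divergence in $L^2$. For $1\le q,r\le\infty$ set

$$
\mathcal W^{q,r}=\{(u,p)\in W^{1,q}(\Omega)\times L^\infty(\Omega;\mathbb R^n):\ \operatorname{div}p\in L^r(\Omega),\ (1.2)\text{ holds a.e.}\}, \tag{2.1}
$$

$$
F(u,p)=\int_\Omega\big(a+b(\operatorname{div}p)^2\big)|\nabla u|\,dx\in[0,\infty]. \tag{2.2}
$$

The envelope of $F$ on this class is defined for $u\in L^1(\Omega)$ by

$$
\overline F_{q,r}(u)=\inf\Big\{\liminf_{j\to\infty}F(u_j,p_j):\ (u_j,p_j)\in\mathcal W^{q,r},\ u_j\to u\text{ in }L^1(\Omega)\Big\}. \tag{2.3}
$$

Let $\mathcal W^{\rm sm}$ consist of the pairs of class $C^\infty(\overline\Omega)$ that satisfy (1.2), and let $\overline F_{\rm sm}$ be the corresponding envelope.

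For $u\in C^2(\Omega)$, write $\nu_u=\nabla u/|\nabla u|$ and $\kappa_u=\operatorname{div}\nu_u$ on $\{\nabla u\ne0\}$, and put

$$
\mathcal E(u)=\int_{\{\nabla u\ne0\}}(a+b\kappa_u^2)|\nabla u|\,dx .
$$

The *relaxed elastica functional* $\overline{\mathcal E}$ is the $L^1$ envelope of $\mathcal E$ on $C^2(\Omega)\cap L^1(\Omega)$; see [17]. Let $TV(u)=|Du|(\Omega)$, with value $+\infty$ outside $BV(\Omega)$. All these envelopes are lower semicontinuous in $L^1$ and bounded below by $a\,TV$.

Whenever the fidelity term appears, we assume that $n=2$, that $u_0\in L^2(\Omega)$, and that $\mathcal K$ is bounded on $L^2(\Omega)$ with $\mathcal K1\ne0$. This covers denoising, deblurring and inpainting. With $G(u)=\frac\lambda2\|\mathcal Ku-u_0\|_2^2$, we compare the problems

$$
\inf_{(u,p)\in\mathcal W^{q,r}}\ F(u,p)+G(u), \tag{2.4}
$$

$$
I_{\rm el}=\min_{u\in BV(\Omega)}\ \overline{\mathcal E}(u)+G(u), \tag{2.5}
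$$

$$
I_{\rm tv}=\min_{u\in BV(\Omega)}\ a\,TV(u)+G(u). \tag{2.6}
$$

The model of [8] is (2.4) with $q=r=2$. The model of [10] allows $u\in BV(\Omega)$, and needs a convention when $Du$ has a singular part. By a *$BV$ model* we mean the minimization of $\widetilde F+G$ over any class of pairs with $u\in BV(\Omega)$ that contains $\mathcal W^{1,2}$, where $\widetilde F=F$ on $\mathcal W^{1,2}$ and $\widetilde F\ge a\,TV$. Our conclusions hold for every such convention.

We use standard facts on $BV$ functions from [2]. Perimeter is denoted by $P$ and reduced boundary by $\partial^*$. For $u\in W^{1,1}(\Omega)$, let $E_t=\{u>t\}$ and let $\nu_t$ be its inner normal. For Borel $f\ge0$, the coarea formula reads

$$
\int_{\{\nabla u\ne0\}} f\Big(x,\frac{\nabla u}{|\nabla u|}\Big)|\nabla u|\,dx=\int_{\mathbb R}\int_{\Omega\cap\partial^*E_t}f(x,\nu_t)\,d\mathcal H^{n-1}dt. \tag{2.7}
$$

## 3. Relationships between the energies in (2.4), (2.5) and (2.6)

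We treat the two sides of the line $1/q+1/r=1$ in turn.

### 3.1. The case $1/q+1/r>1$

The first lemma shows that the slope and the curvature of an image can be modulated independently.

**Lemma 3.1.** *Let $u\in C^\infty(\Omega)$ and $\chi\in C_c^\infty(\{\nabla u\ne0\})$ with $0\le\chi\le1$. Put $M(x,s)=1+\frac12\chi(x)\cos s$. The following expansions hold uniformly on $\operatorname{supp}\chi$ as $\delta\downarrow0$.*

*(a) The function $u_\delta=u+\frac\delta2\chi\sin(u/\delta)$ satisfies*
$$
\nabla u_\delta=M(x,u/\delta)\nabla u+O(\delta),\qquad \kappa_{u_\delta}=\kappa_u+O(\delta).
$$

*(b) Suppose $(\nu_u\cdot e_i)^2<1$ on $\operatorname{supp}\chi$, and let*
$$
u_\delta=u-\delta^2\beta\cos(x_i/\delta),\qquad \beta=\frac{\chi\,\kappa_u|\nabla u|}{2(1-(\nu_u\cdot e_i)^2)}.
$$
*Then*
$$
\nabla u_\delta=\nabla u+O(\delta),\qquad\kappa_{u_\delta}=M(x,x_i/\delta)\kappa_u+O(\delta).
$$

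*In both cases $u_\delta=u+O(\delta)$ and $\nu_{u_\delta}=\nu_u+O(\delta)$.*

*Proof.* Let $N(\xi)=\xi/|\xi|$. The matrix $DN(\xi)=(\mathrm{Id}-N\otimes N)/|\xi|$ is symmetric and annihilates $\xi$. Moreover $\kappa_u=\operatorname{tr}(DN(\nabla u)D^2u)$.

In case (a) we have $\nabla u_\delta=M(x,u/\delta)\,\xi$, where

$$
\xi=\nabla u+\delta Y(x,u/\delta),\qquad Y(x,s)=\frac{\sin s}{2M(x,s)}\nabla\chi(x).
$$

Since $M\ge1/2$, we get $\nu_{u_\delta}=N(\xi)$. Also $D\xi=D^2u+\delta D_xY+\partial_sY\otimes\nabla u$, so

$$
\kappa_{u_\delta}=\kappa_u+O(\delta)+\partial_sY\cdot DN(\xi)\nabla u .
$$

The last term is $O(\delta)$ because $DN(\xi)\nabla u=-\delta\,DN(\xi)Y$.

In case (b) we have $\nabla u_\delta=\nabla u+O(\delta)$ and $D^2u_\delta=D^2u+\beta\cos(x_i/\delta)\,e_i\otimes e_i+O(\delta)$. The claim follows from $\beta\,e_i\cdot DN(\nabla u)e_i=\chi\kappa_u/2$. ∎

For the rest of this subsection assume $1/q+1/r>1$. Then $q$ and $r$ are finite. Put

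$$
\theta=\Big(\frac1q+\frac1r\Big)^{-1}<1,\qquad c=1-\frac1{2\pi}\int_0^{2\pi}\Big(1+\frac{\cos s}2\Big)^\theta ds .
$$

Strict concavity of $t^\theta$ gives $c\in(0,1)$. Since $\theta/q+\theta/r=1$,

$$
\min\{m^q,k^r\}\le(mk)^\theta\le\max\{m^q,k^r\}\qquad(m,k\ge0). \tag{3.1}
$$

Fix $\tau\ge0$. For $(u,p)\in\mathcal W^{q,r}$ with $u\in C^\infty(\Omega)$, define an open set and a defect by

$$
A(u)=\{\nabla u\ne0,\ \kappa_u^2|\nabla u|>\tau\},\qquad \mathcal D(u)=\int_{A(u)}\big(|\nabla u|\,|\kappa_u|\big)^\theta dx .
$$

On the open set $\{\nabla u\ne0\}$ we have $p=\nu_u$ and $\operatorname{div}p=\kappa_u$. Thus $\mathcal D(u)<\infty$ by (3.1).

**Lemma 3.2.** *Let $(u,p)\in\mathcal W^{q,r}$ with $u\in C^\infty(\Omega)$, and let $\eta>0$. There is $(\tilde u,\tilde p)\in\mathcal W^{q,r}$ such that $\tilde u-u$ and $\tilde p-p$ are smooth, compactly supported in $A(u)$ and bounded by $\eta$. Moreover, $\{\nabla\tilde u\ne0\}=\{\nabla u\ne0\}$, $A(\tilde u)\subset A(u)$, and*

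$$
\mathcal D(\tilde u)\le\Big(1-\frac c5\Big)\mathcal D(u),\qquad
\|\nabla(\tilde u-u)\|_q^q+\|\operatorname{div}(\tilde p-p)\|_r^r\le2\mathcal D(u). \tag{3.2}
$$

*Proof.* We may assume $\mathcal D(u)>0$. Write $m=|\nabla u|$, $k=|\kappa_u|$ and $A=A(u)$. The three open sets

$$
U_0=A\cap\{m^q<2k^r\},\qquad U_i=A\cap\{k^r<2m^q,\ (\nu_u\cdot e_i)^2<1\}\quad(i=1,2)
$$

cover $A$. One of them, call it $U$, contains a compact set $C$ with $\int_C(mk)^\theta\ge\mathcal D(u)/4$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $C$.

Define $u_\delta$ by Lemma 3.1(a) if $U=U_0$, and by Lemma 3.1(b) if $U=U_i$. Let $p_\delta=\nu_{u_\delta}$ on $A$ and $p_\delta=p$ elsewhere. For small $\delta$, all assertions except (3.2) follow from Lemma 3.1, since nothing changes outside $\operatorname{supp}\chi$.

Let $\phi$ be the phase, $u$ or $x_i$. In both cases, on $\operatorname{supp}\chi$,

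$$
|\nabla u_\delta|\,|\kappa_{u_\delta}|=M(x,\phi/\delta)\,mk+O(\delta).
$$

There $\nabla\phi\ne0$, so $\phi$ can be used as a local coordinate. Periodic averaging and Jensen's inequality give

$$
\limsup_{\delta\downarrow0}\mathcal D(u_\delta)\le\int_A(mk)^\theta\,\frac1{2\pi}\int_0^{2\pi}M(x,s)^\theta ds\,dx\le\Big(1-\frac c4\Big)\mathcal D(u).
$$

If $U=U_0$, then $|\nabla(u_\delta-u)|\le m/2+O(\delta)$ and $\operatorname{div}(p_\delta-p)=O(\delta)$ on $\operatorname{supp}\chi$. By (3.1), on $U_0$ we have $(m/2)^q\le\min\{m^q,k^r\}\le(mk)^\theta$.

If $U=U_i$, then $\nabla(u_\delta-u)=O(\delta)$ and $|\operatorname{div}(p_\delta-p)|\le k/2+O(\delta)$, and likewise $(k/2)^r\le(mk)^\theta$.

In either case the upper limit of the sum of norms in (3.2) is at most $\mathcal D(u)$. Hence (3.2) holds for small $\delta$. ∎

**Theorem 3.3.** *Assume $1/q+1/r>1$. Let $(v,p_0)\in\mathcal W^{q,r}$ with $v\in C^\infty(\Omega)$, and let $0<\eta<1$ and $\tau\ge0$. There is $(u,p)\in\mathcal W^{q,r}$ such that*

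$$
(\operatorname{div}p)^2|\nabla u|\le\tau\quad\text{a.e. in }\Omega, \tag{3.3}
$$

$$
(1-\eta)\int_\Omega|\nabla u|\le\int_\Omega|\nabla v|+\eta\|\operatorname{div}p_0\|_1. \tag{3.4}
$$

*The differences $u-v$ and $p-p_0$ are continuous on $\overline\Omega$, are bounded by $\eta$, and vanish on $\partial\Omega\cup\{\nabla v=0\}$. If $\tau>0$, then $\nabla u\ne0$ a.e. on $\{\nabla v\ne0\}$.*

*Proof.* Start from $(v_0,p_0)=(v,p_0)$. Obtain $(v_{j+1},p_{j+1})$ from $(v_j,p_j)$ by Lemma 3.2, with $2^{-j-1}\eta$ in place of $\eta$.

The differences $v_j-v$ and $p_j-p_0$ converge uniformly. By (3.2), $\mathcal D(v_j)$ decays geometrically, so $\nabla v_j$ converges in $L^q$ and $\operatorname{div}p_j$ converges in $L^r$. Along a subsequence both converge a.e. The limit $(u,p)$ therefore belongs to $\mathcal W^{q,r}$, and the assertions about the differences hold.

The sets $A(v_j)$ decrease to a set $A_\infty$. Outside $A_\infty$, the sequence $(\nabla v_j,\operatorname{div}p_j)(x)$ is eventually constant. So (3.3) holds there, and $\nabla u\ne0$ at a.e. such point with $\nabla v\neq0$. On $A_\infty$, Fatou's lemma gives

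$$
\int_{A_\infty}\big(|\nabla u|\,|\operatorname{div}p|\big)^\theta\le\lim_j\mathcal D(v_j)=0 .
$$

This proves (3.3). We also have $(\operatorname{div}p)^2|\nabla u|\ge\tau$ a.e. on $A_\infty$, so $A_\infty$ is a null set when $\tau>0$.

Finally, $p_0\cdot\nabla u\ge(1-\eta)|\nabla u|$. Since $v_j-v$ is a test function, passing to the limit yields

$$
\int_\Omega p_0\cdot\nabla u=\int_\Omega|\nabla v|-\int_\Omega(u-v)\operatorname{div}p_0 ,
$$

and (3.4) follows. ∎

**Theorem 3.4.** *If $n\ge2$ and $1/q+1/r>1$, then $\overline F_{q,r}=a\,TV$ on $L^1(\Omega)$. More precisely, for each $u\in BV(\Omega)$ there are pairs $(u_j,p_j)\in\mathcal W^{q,r}$, continuous on $\overline\Omega$, with*

$$
u_j\to u\ \text{ in }L^1(\Omega),\qquad TV(u_j)\to TV(u),\qquad(\operatorname{div}p_j)|\nabla u_j|=0\ \text{ a.e.}
$$

*Proof.* Since $\overline F_{q,r}\ge a\,TV$, it suffices to prove the second statement. We can approximate $u$ in $L^1$, with convergence of the total variation, by restrictions of functions $w\in C^\infty(\mathbb R^n)$. After adding a small generic linear function, $w$ is a Morse function and has finitely many critical points in $\overline\Omega$.

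Choose a smooth $\varphi$, uniformly close to the identity, with $0\le\varphi'\le1$ and $\varphi'=0$ near the corresponding critical values. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes near these values and equals $1$ on $\operatorname{supp}\varphi'$. Then

$$
(v,p_0)=(\varphi(w),\ \zeta(w)\nu_w)\in\mathcal W^{\rm sm},\qquad TV(v)\le TV(w).
$$

Apply Theorem 3.3 with $\tau=0$ and let $\eta\downarrow0$. A diagonal sequence has the required properties, by (3.4) and the lower semicontinuity of $TV$. ∎

The freedom to choose $p$ on flat regions is not the cause of this collapse.

**Corollary 3.5.** *Let $1/q+1/r>1$ and $r<n$. Consider the first integral in (1.1) on the functions $u\in W^{1,q}(\Omega)$ with $\nabla u\ne0$ a.e. and $\operatorname{div}(\nabla u/|\nabla u|)\in L^r(\Omega)$. Its $L^1$ envelope is $a\,TV$.*

*Proof.* For the Morse function $w$ above, $|D\nu_w|$ is bounded by a constant divided by the distance to the finite critical set. Since $r<n$, we have $\nu_w\in W^{1,r}$. Apply Theorem 3.3 to $(w,\nu_w)$ with $\tau>0$. The resulting pair has $\nabla u\ne0$ and $p=\nabla u/|\nabla u|$ a.e., and $F(u,p)\le a\,TV(u)+b\tau|\Omega|$. Let $\eta,\tau\downarrow0$. ∎

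For $r=1$, the corollary applies to every finite $q$.

### 3.2. The case $1/q+1/r\le1$

Since $\Omega$ is bounded, when studying one pair in $\mathcal W^{q,r}$ we may lower $q$ and assume $1/q+1/r=1$. We write $g$ for a Borel representative of $\operatorname{div}p$. By mollification,

$$
\int_\Omega p\cdot\nabla\psi=-\int_\Omega g\psi\qquad\text{for compactly supported }\psi\in W^{1,1}(\Omega)\cap L^\infty(\Omega). \tag{3.5}
$$

For a unit vector $\nu$, put $\operatorname{div}_\nu X=\operatorname{div}X-\nu\cdot DX\,\nu$. We use three known results on varifolds $V$, with weight measure $\|V\|$ and mean curvature $H_V$.

**(V1) Compactness** [1, 23]. A sequence of integral varifolds in $\Omega$ with absolutely continuous first variations and bounded $\int(1+|H_V|^2)\,d\|V\|$ has a subsequence converging to an integral varifold with absolutely continuous first variation. The mass and $\int|H_V|^2d\|V\|$ are lower semicontinuous along it.

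**(V2) Locality** [18]. An integral varifold with locally bounded first variation is covered, up to a null set, by countably many $C^2$ submanifolds, and its mean curvature agrees a.e. with theirs. Hence two such varifolds of the same dimension have the same mean curvature a.e. where both have positive density.

**(V3) Regularity** [1], [23, Theorem 24.2]. There is $\delta_0>0$ with the following property. Let $V$ be an integral one-dimensional varifold in $B_\rho(x)\subset\mathbb R^2$ with absolutely continuous first variation and $x\in\operatorname{supp}\|V\|$. If $\|V\|(B_\rho(x))\le2(1+\delta_0)\rho$ and $\rho\int|H_V|^2d\|V\|\le\delta_0$, then $\operatorname{supp}\|V\|$ is a $C^1$ graph near $x$.

**Lemma 3.6.** *Let $1/q+1/r\le1$ and $(u,p)\in\mathcal W^{q,r}$. For a.e. $t$, the function $g$ is integrable on $\Omega\cap\partial^*E_t$, and*

$$
\int_{\partial^*E_t}\operatorname{div}_{\nu_t}X\,d\mathcal H^{n-1}=\int_{\partial^*E_t}g\,X\cdot\nu_t\,d\mathcal H^{n-1}\qquad\text{for all }X\in C^1_c(\Omega;\mathbb R^n). \tag{3.6}
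$$

*Thus the multiplicity one varifold on $\Omega\cap\partial^*E_t$ has absolutely continuous first variation and mean curvature $-g\nu_t$.*

*Proof.* Integrability follows from Hölder's inequality and (2.7). Fix $t_1<t_2$ and $X\in C_c^\infty$. Put $v=\min\{\max\{u,t_1\},t_2\}$ and $v_s(x)=v(x+sX(x))$. Since $p\cdot\nabla v=|\nabla v|$, (3.5) gives

$$
\int_\Omega|\nabla v_s|-\int_\Omega|\nabla v|\ \ge\ \int_\Omega p\cdot\nabla(v_s-v)=-\int_\Omega g\,(v_s-v).
$$

By a change of variables, the left side equals $-s\int|\nabla v|\operatorname{div}_\nu X+O(s^2)$, where $\nu=\nabla v/|\nabla v|$.

The quotient $(v_s-v)/s$ converges to $X\cdot\nabla v$ in $L^q$ if $q<\infty$, and boundedly in measure if $q=\infty$. As $g\in L^r$, the right side equals $-s\int gX\cdot\nabla v+o(s)$. Both signs of $s$ are allowed, so

$$
\int_\Omega|\nabla v|\operatorname{div}_\nu X=\int_\Omega g\,X\cdot\nabla v .
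$$

By (2.7), the two sides of (3.6) have the same integral over every interval $(t_1,t_2)$. They therefore agree for a.e. $t$. A countable dense family of fields $X$ completes the proof. ∎

**Theorem 3.7.** *If $n\ge2$ and $1/q+1/r\le1$, then $\overline F_{q,r}(u)=F(u,p)$ for every $(u,p)\in\mathcal W^{q,r}$.*

*Proof.* Let $(u_j,p_j)\in\mathcal W^{q,r}$ with $u_j\to u$ in $L^1$. Pass to a subsequence that realizes $\liminf F(u_j,p_j)$ and along which $\{u_j>t\}\to E_t$ in measure for a.e. $t$. Put

$$
e(t)=\int_{\Omega\cap\partial^*E_t}(a+bg^2)\,d\mathcal H^{n-1},
$$

and define $e_j(t)$ in the same way. By (2.7) and Fatou's lemma, it suffices to prove $e(t)\le\liminf e_j(t)$ for a.e. $t$.

Fix a level at which the sets converge, Lemma 3.6 applies to all the pairs, and this lower limit is finite. By (V1), a subsequence of the boundaries $\partial^*\{u_j>t\}$ converges to an integral varifold $V$ with

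$$
\int(a+b|H_V|^2)\,d\|V\|\le\liminf e_j(t).
$$

Lower semicontinuity of perimeter shows that $\|V\|$ dominates the restriction of $\mathcal H^{n-1}$ to $\Omega\cap\partial^*E_t$. By (V2) and Lemma 3.6, $|H_V|=|g|$ a.e. on this set. The inequality follows. ∎

To identify the envelope at all images, we must exclude a further gap between $\mathcal W^{q,r}$ and smooth functions. From now on $n=2$. We call an open set $E\subset\Omega$ *regular* if, near each point of $\Omega\cap\partial E$, it is the strict subgraph of a $W^{2,2}$ function in suitable orthonormal coordinates. For such a set, with boundary curvature $\kappa$, put

$$
\mathbf e(E)=\int_{\Omega\cap\partial E}(a+b\kappa^2)\,d\mathcal H^1 .
$$

In the next lemma the level sets turn out to have variational curvature in $L^r$. For $r\ge2$ this places them in the classical theory of almost minimal sets; see [4]. For $r<2$ such sets can have corners and self-contacts, and we use the regularity of $u$ to exclude them at almost every level.

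**Lemma 3.8.** *Let $n=2$, $1/q+1/r\le1$, $(u,p)\in\mathcal W^{q,r}$ and $F(u,p)<\infty$. For a.e. $t$, the set $E_t$ agrees up to a null set with a regular set. With these representatives, $\int_{\mathbb R}\mathbf e(E_t)\,dt=F(u,p)$.*

*Proof.* *Step 1: a comparison inequality.* Let $0\le\zeta\in C_c^\infty(\Omega)$. Mollifying $p$ shows that every set $E'$ of finite perimeter satisfies

$$
-\int_{E'}\operatorname{div}(\zeta p)\le\int_\Omega\zeta\,d|D1_{E'}| .
$$

Take $E'=E_t$ and integrate over $(t_1,t_2)$. With $v$ as in Lemma 3.6, both sides become $\int\zeta|\nabla v|$, by (3.5) and (2.7). So equality holds for a.e. $t$, simultaneously for a sequence of cutoffs $\zeta$ equal to $1$ on open sets that exhaust $\Omega$. Subtracting the inequality for $E'$ from the equality for $E_t$, we obtain

$$
P(E_t,\overline B)\le P(E',\overline B)+\int_B|g| \tag{3.7}
$$

whenever $B\Subset\Omega$ is a disc and $E'\triangle E_t\subset B$.

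*Step 2: almost every level avoids the concentration points of $g$.* Let $\Sigma_t$ be the support of $|D1_{E_t}|$ in $\Omega$. We claim that, for a.e. $t$,

$$
\int_{B_\rho(x)}|g|=o(\rho)\quad\text{as }\rho\downarrow0,\qquad\text{for every }x\in\Sigma_t. \tag{3.8}
$$

If $r\ge2$, this holds at every point by the Cauchy–Schwarz inequality.

Let $r<2$. Then $q>2$, $u$ is continuous, and $\Sigma_t\subset\{u=t\}$. It suffices to prove that $u(Z_\eta)$ is a null set for each $\eta>0$, where

$$
Z_\eta=\Big\{x\in\Omega:\ \limsup_{\rho\downarrow0}\rho^{-1}\int_{B_\rho(x)}|g|>\eta\Big\}.
$$

The set $Z_\eta$ contains no Lebesgue point of $g$. Hence it lies in an open set $O\subset\Omega$ of arbitrarily small area. By Besicovitch's theorem, $Z_\eta$ is covered by countably many closed discs $B_i\subset O$, with radii $\rho_i$ and universally bounded overlap, such that $\int_{B_i}|g|>\eta\rho_i$.

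Hölder's inequality gives $\rho_i^{1-2/q}\le C\eta^{-1}\|g\|_{L^r(B_i)}$. By Morrey's inequality,

$$
\operatorname*{osc}_{B_i}u\le C\rho_i^{1-2/q}\|\nabla u\|_{L^q(B_i)}\le C\eta^{-1}\|\nabla u\|_{L^q(B_i)}\|g\|_{L^r(B_i)} .
$$

Summing, we see that the outer measure of $u(Z_\eta)$ is at most $C\eta^{-1}\|\nabla u\|_{L^q(\Omega)}\|g\|_{L^r(O)}$. This tends to zero with $|O|$, which proves (3.8).

*Step 3: regularity.* Fix $t$ such that (3.6)–(3.8) hold and $\int_{\Omega\cap\partial^*E_t}(1+g^2)\,d\mathcal H^1<\infty$. Fix $x\in\Sigma_t$ and write $B_\rho=B_\rho(x)$.

We slice in polar coordinates. For a.e. small $\rho$, the inner and outer traces of $1_{E_t}$ on $\partial B_\rho$ agree. They are the indicator of a finite union of arcs with an even number $N(\rho)$ of endpoints, and

$$
\int_0^RN(\rho)\,d\rho\le P(E_t,B_R).
$$

Use $E_t\cup B_\rho$ and $E_t\setminus B_\rho$ in (3.7). One of them has perimeter at most $\pi\rho$ in $\overline B_\rho$, so $P(E_t,B_\rho)\le\pi\rho+o(\rho)$. Since $\pi<4$, there are arbitrarily small radii as above with $N(\rho)\in\{0,2\}$.

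For these radii, replace $E_t$ inside $B_\rho$ by the empty set, the whole disc or a circular segment, whichever has the same trace. Then (3.7) and (3.8) give

$$
P(E_t,B_\rho)\le2\rho+o(\rho).
$$

By Lemma 3.6 and (V3), $\Sigma_t$ is near $x$ the graph of a $C^1$ function $\gamma$. The function $1_{E_t}$ is a.e. constant on each side of the graph. The two constants differ because $x\in\Sigma_t$.

Choose coordinates in which $E_t$ lies below the graph. In (3.6), take fields equal to $\psi(x_1)e_2$ near the graph. This gives

$$
\Big(\frac{\gamma'}{\sqrt{1+\gamma'^2}}\Big)'=g(\cdot,\gamma(\cdot))\in L^2
$$

in distributions. Hence $\gamma\in W^{2,2}$ locally and $|\kappa|=|g|$ a.e. on the graph. The points near which $1_{E_t}=1$ a.e. thus form a regular representative of $E_t$. The energy identity follows from (2.7). ∎

**Lemma 3.9.** *Let $n=2$ and $u\in L^1(\Omega)$. Suppose that for a.e. $t$ the set $\{u>t\}$ has a regular representative $E_t$, and that $t\mapsto\mathbf e(E_t)$ is integrable. Then $\overline F_{\rm sm}(u)\le\int_{\mathbb R}\mathbf e(E_t)\,dt$.*

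*Proof.* *Step 1: finitely many levels.* For $N\in\mathbb N$, let $h=1/N$ and $t_i=(i+s)h$, where $-N^2\le i<N^2$. By averaging over $s\in(0,1)$, we can choose $s$ so that all $E_{t_i}$ are regular and $h\sum_i\mathbf e(E_{t_i})\le\int\mathbf e(E_t)\,dt$.

The function $-N+h\sum_i1_{E_{t_i}}$ differs by at most $h$ from the truncation of $u$ at $\pm N$. By lower semicontinuity, it suffices to prove

$$
\overline F_{\rm sm}\Big(c_0+h\sum_{i=1}^L1_{E_i}\Big)\le h\sum_{i=1}^L\mathbf e(E_i) \tag{3.9}
$$

for a constant $c_0$ and regular sets $E_1\supset\dots\supset E_L$ of finite energy.

*Step 2: smoothing and separating the boundaries.* Let $E$ be regular with finite energy, $C\subset E$ compact, $\Omega'\Subset\Omega$ open and $\eta>0$. We construct a regular set $E'$, whose boundary is smooth in $\Omega'$, such that

$$
C\subset E'\subset E,\qquad \overline{E'}\cap\overline{\Omega'}\subset E,\qquad|E\setminus E'|<\eta,\qquad\mathbf e(E')<\mathbf e(E)+\eta. \tag{3.10}
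$$

Cover $\partial E\cap\overline{\Omega'}$ by finitely many coordinate rectangles $(-\ell,\ell)\times J$. Choose them so that each $[-3\ell,3\ell]\times\overline J$ has a neighborhood in $\Omega\setminus C$ in which $E$ is the subgraph of a $W^{2,2}$ function $\gamma$, with values in a compact subset of $J$.

In the first rectangle replace $\gamma$ by $(1-\zeta)\gamma+\zeta\tilde\gamma$. Here $\zeta\in C_c^\infty(-3\ell,3\ell)$ takes values in $[0,1]$ and equals $1$ on $[-2\ell,2\ell]$. The function $\tilde\gamma<\gamma$ is smooth and close to $\gamma$ in $W^{2,2}$.

This operation shrinks the set. It changes the energy, and the boundary in the $C^1$ sense, as little as we wish. Over $(-2\ell,2\ell)$ the new boundary is smooth and lies in $E$. Any arc that already had these two properties keeps them.

Repeat the operation in the remaining rectangles, where the graph representations persist under small $C^1$ changes. If all displacements are small enough, every final boundary point in $\overline{\Omega'}$ lay over $(-2\ell,2\ell)$ at one of the steps. This proves (3.10).

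Apply the construction to $E_L,\dots,E_1$ in this order, taking $C=\overline{E'_{i+1}}\cap\overline{\Omega'}$ for $E_i$ when $i<L$. In $\Omega'$, the boundaries of the sets $E_i'$ are then smooth and pairwise disjoint.

*Step 3: construction of smooth pairs.* There are smooth diffeomorphisms $\Phi$ of $\mathbb R^2$, arbitrarily $C^2$-close to the identity, with $\Phi(\overline\Omega)\subset\Omega$. Indeed, cover $\partial\Omega$ by finitely many Lipschitz charts with inward vertical directions $\omega_j$. Take cutoffs $\zeta_j\ge0$ supported in these charts with $\sum\zeta_j>0$ on $\partial\Omega$, and compose the maps $x\mapsto x+s\zeta_j(x)\omega_j$ for small $s>0$.

Use Step 2 with $\Phi(\overline\Omega)\subset\Omega'$, and put $\tilde E_i=\Phi^{-1}(E_i')$. These sets have smooth, disjoint boundaries in a neighborhood of $\overline\Omega$. As $\Phi\to\mathrm{id}$, the map $\Phi^{-1}$ multiplies length elements by $1+o(1)$ and changes curvature by $o(1)(1+|\kappa|)$, uniformly over all curves. Therefore, as $\Phi\to\mathrm{id}$ and $\eta\to0$, we have $\tilde E_i\cap\Omega\to E_i$ in measure and

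$$
\int_{\overline\Omega\cap\partial\tilde E_i}(a+b\kappa^2)\,d\mathcal H^1\le\mathbf e(E_i)+o(1). \tag{3.11}
$$

Discard any empty sets, and let $d_i$ be the signed distance to $\partial\tilde E_i$, positive inside. Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,-1]$ and $S=1$ on $[1,\infty)$. Let $\zeta\in C_c^\infty(-2,2)$ take values in $[0,1]$ and equal $1$ on $[-1,1]$. Set

$$
u_\delta=c_0+h\sum_iS(d_i/\delta),\qquad p_\delta=\sum_i\zeta(d_i/\delta)\nabla d_i .
$$

For small $\delta$, the strips $\{|d_i|\le2\delta\}\cap\overline\Omega$ are disjoint and $d_i$ is smooth near the $i$th strip. So $(u_\delta,p_\delta)\in\mathcal W^{\rm sm}$. Moreover $u_\delta\to c_0+h\sum1_{\tilde E_i}$ in $L^1(\Omega)$, and

$$
F(u_\delta,p_\delta)=h\sum_i\int_{-1}^1S'(s)\int_{\Omega\cap\{d_i=\delta s\}}\big(a+b(\Delta d_i)^2\big)\,d\mathcal H^1ds .
$$

As $\delta\downarrow0$, the upper limit of the inner integral is at most the left side of (3.11), uniformly in $s$. Lower semicontinuity of $\overline F_{\rm sm}$ now gives (3.9). ∎

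**Theorem 3.10.** *If $n=2$ and $1/q+1/r\le1$, then $\overline F_{q,r}=\overline F_{\rm sm}=\overline{\mathcal E}$ on $L^1(\Omega)$.*

*Proof.* Every $(u,p)\in\mathcal W^{\rm sm}$ lies in $\mathcal W^{q,r}$ and satisfies $F(u,p)=\mathcal E(u)$. Hence $\overline F_{q,r}\le\overline F_{\rm sm}$ and $\overline{\mathcal E}\le\overline F_{\rm sm}$.

Lemmas 3.8 and 3.9 give $\overline F_{\rm sm}(u)\le F(u,p)$ on $\mathcal W^{q,r}$. For $u\in C^2(\Omega)\cap L^1(\Omega)$, a.e. level is regular by Sard's theorem, so Lemma 3.9 and (2.7) give $\overline F_{\rm sm}(u)\le\mathcal E(u)$. Since $\overline F_{\rm sm}$ is lower semicontinuous, taking envelopes yields both reverse inequalities. ∎

**Remark 3.11.** For the pairs in Theorem 3.4, the product $(\operatorname{div}p)\nabla u$ is zero, so it belongs to every $L^s$. Integrability of this product therefore cannot replace the separate bounds on its two factors in Lemma 3.6. For the same reason, Theorem 3.4 remains true when $b(\operatorname{div}p)^2$ is replaced by $f(\operatorname{div}p)$, for any Borel $f\ge0$ with $f(0)=0$.

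## 4. Regularized problems and convergence analysis

In this section $n=2$, and $\mathcal K$ and $u_0$ are as in section 2. Accumulation points refer to the image component and the $L^1$ topology.

### 4.1. Minimizing sequences

**Lemma 4.1.** *Let $\mathcal W$ be $\mathcal W^{q,r}$ or $\mathcal W^{\rm sm}$, and let $\overline F$ be the corresponding envelope. Then $\inf_{\mathcal W}(F+G)=\min_{BV}(\overline F+G)$. Every minimizing sequence is relatively compact in $L^1$, and its accumulation points minimize $\overline F+G$.*

*Proof.* By the Poincaré–Sobolev inequality and $\mathcal K1\ne0$, a bound on $a\,TV+G$ gives bounds in $BV$ and $L^2$. So a minimizing sequence has a subsequence that converges in $L^1$, and weakly in $L^2$, to some $u$. Every such limit satisfies $\overline F(u)+G(u)\le\inf_{\mathcal W}(F+G)$.

Conversely, let $v\in BV(\Omega)$. Choose $(v_j,p_j)\in\mathcal W$ with $v_j\to v$ in $L^1$ and $F(v_j,p_j)\to\overline F(v)$. Let $T_N$ be smooth and bounded, with $0\le T_N'\le1$ and $T_N(s)=s$ for $|s|\le N$. The pair $(T_N(v_j),p_j)$ lies in $\mathcal W$ and has no larger value of $F$. Also $T_N(v_j)\to T_N(v)$ in $L^2$. Hence

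$$
\inf_{\mathcal W}(F+G)\le\overline F(v)+G(T_N(v)).
$$

Let $N\to\infty$. ∎

**Theorem 4.2.** *Let $a,b,\lambda>0$.*

*(a) If $1/q+1/r\le1$, the infimum in (2.4) is $I_{\rm el}$, and every accumulation point of a minimizing sequence solves (2.5). This includes $H^1\times H(\operatorname{div})$.*

*(b) If $1/q+1/r>1$, the infimum in (2.4) is $I_{\rm tv}$, and every accumulation point of a minimizing sequence solves (2.6). The same holds for every $BV$ model.*

*Accumulation points exist in all these cases.*

*Proof.* For (2.4), combine Lemma 4.1 with Theorems 3.4 and 3.10. The objective of a $BV$ model is at least $a\,TV+G$. Its infimum is at most the infimum over $\mathcal W^{1,2}$, which is $I_{\rm tv}$. So its minimizing sequences are minimizing for (2.6). ∎

The smoothing and penalty problems of [10] have the following continuous counterpart. Put $|\xi|_\epsilon=(|\xi|^2+\epsilon^2)^{1/2}$, and minimize

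$$
\Psi_{\epsilon,\sigma}(u,p)=\int_\Omega\big(a+b(\operatorname{div}p)^2\big)|\nabla u|_\epsilon+\sigma\int_\Omega\big(|\nabla u|_\epsilon-p\cdot\nabla u-2\epsilon\big)_++G(u)
$$

over $u\in W^{1,1}(\Omega)$ and $p\in H(\operatorname{div})$ with $|p|\le1$. The value $\sigma=\infty$ stands for the corresponding inequality constraint.

**Corollary 4.3.** *As $\epsilon\downarrow0$, $\inf\Psi_{\epsilon,\sigma}\to I_{\rm tv}$ uniformly in $\sigma\in[0,\infty]$.*

*Proof.* We have $\Psi_{\epsilon,\sigma}\ge a\,TV+G$. On $\mathcal W^{1,2}$ the penalty term vanishes and

$$
\Psi_{\epsilon,\sigma}\le F+G+\epsilon\big(a|\Omega|+b\|\operatorname{div}p\|_2^2\big).
$$

Apply Theorem 4.2(b). ∎

### 4.2. Consistent regularizations

For $1<q,r<\infty$ and $\mu>0$, consider

$$
\min_{(u,p)\in\mathcal W^{q,r}}\ F(u,p)+G(u)+\mu\big(\|\nabla u\|_q^q+\|\operatorname{div}p\|_r^r\big). \tag{4.1}
$$

The curvature weight is not mollified here, and for $q=r=2$ the added terms are quadratic.

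**Theorem 4.4.** *Let $1<q,r<\infty$.*

*(a) If $1/q+1/r\le1$, then (4.1) has a solution for every $\mu>0$. As $\mu\downarrow0$, its optimal value tends to $I_{\rm el}$, and every accumulation point of solutions solves (2.5).*

*(b) If $1/q+1/r>1$, its infimum tends to $I_{\rm tv}$. Every accumulation point of pairs that are optimal up to $o(1)$ solves (2.6).*

*Proof.* We first prove existence in (a). A minimizing sequence has a subsequence along which $u_j\to u$ weakly in $W^{1,q}$ and strongly in $L^q$, $p_j\to p$ weakly-$*$ in $L^\infty$, and $\operatorname{div}p_j\to\operatorname{div}p$ weakly in $L^r$. Then $|p|\le1$. Since $1/q+1/r\le1$, for $0\le\zeta\in C_c^\infty(\Omega)$ we have

$$
\int\zeta|\nabla u|\le\liminf_j\int\zeta\,p_j\cdot\nabla u_j=-\lim_j\int u_j(\zeta\operatorname{div}p_j+p_j\cdot\nabla\zeta)=\int\zeta\,p\cdot\nabla u .
$$

Thus $(u,p)\in\mathcal W^{q,r}$. By Theorem 3.7 and weak lower semicontinuity of the other terms, it solves (4.1).

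In both cases, comparison with a fixed pair shows that the infimum in (4.1) decreases to that in (2.4) as $\mu\downarrow0$. Pairs that are optimal up to $o(1)$ therefore form minimizing sequences for (2.4), and Theorem 4.2 applies. ∎

With one more derivative in the regularization, the constraint can be penalized. Define

$$
J_{\mu,\sigma}(u,p)=F(u,p)+G(u)+\sigma\int_\Omega(|\nabla u|-p\cdot\nabla u)+\mu\big(\|u\|_{H^2}^2+\|\operatorname{div}p\|_2^2\big)
$$

for $u\in H^2(\Omega)$ and $p\in H(\operatorname{div})$ with $|p|\le1$. Like the penalty function of [10], it is convex in each variable, and its feasible set is convex.

**Theorem 4.5.** *For all $\mu,\sigma\in(0,\infty)$, the functional $J_{\mu,\sigma}$ has a minimizer, and*

$$
\lim_{\mu\downarrow0}\ \lim_{\sigma\to\infty}\ \min J_{\mu,\sigma}=I_{\rm el}.
$$

*Proof.* Fix $\mu$. A sequence with bounded objective has a subsequence along which $u_j$ converges weakly in $H^2$ and strongly in $H^1$, and $p_j$ converges weakly in $H(\operatorname{div})$. The penalty integral is continuous under this convergence. The functional $F$ is lower semicontinuous, because

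$$
\int(\operatorname{div}p)^2|\nabla u|=\sup_{\psi\in L^\infty}\int(2\psi\operatorname{div}p-\psi^2)|\nabla u|
$$

is a supremum of continuous functionals. This gives existence.

As $\sigma\to\infty$, comparison with $(0,0)$ shows that the penalty integrals of the minimizers tend to zero. By the same compactness, $\min J_{\mu,\sigma}$ increases to the minimum of $J_{\mu,0}$ under the constraint (1.2).

As $\mu\downarrow0$, this value decreases to the infimum of $F+G$ over a class lying between $\mathcal W^{\rm sm}$ and $\mathcal W^{2,2}$. By Lemma 4.1 and Theorem 3.10, that infimum is $I_{\rm el}$. ∎

## 5. Examples

### 5.1. A bump with no bending energy

Let $\Omega=B_2(0)\subset\mathbb R^2$ and $v(x)=\varphi(|x|)$. Here $\varphi$ is smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,2]$. Let $p_0$ be a smooth field with $|p_0|\le1$ that equals $-x/|x|$ for $|x|\ge1/2$.

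For any $1\le q<2$, Theorem 3.3 gives a continuous pair $(u,p)\in\mathcal W^{q,2}$ with

$$
u=1\ \text{ on }B_{1/2},\qquad u=0\ \text{ outside }B_1,\qquad\int_\Omega(\operatorname{div}p)^2|\nabla u|=0 .
$$

In contrast, a $C^2$ image with the first two properties has a closed level curve at a.e. level in $(0,1)$. Each such curve turns by at least $2\pi$, so $\int|\kappa_u||\nabla u|\ge2\pi$.

### 5.2. A positive gap in denoising

**Proposition 5.1.** *If $I_{\rm el}=I_{\rm tv}$, then some solution $u$ of (2.6) satisfies*

$$
\int_\Omega\operatorname{div}_\nu X\,d|Du|=0\quad\text{for all }X\in C_c^1(\Omega;\mathbb R^2),\qquad\text{where }\nu=\frac{dDu}{d|Du|}. \tag{5.1}
$$

*Proof.* Take a minimizing sequence $(u_j,p_j)$ in $\mathcal W^{2,2}$ with $u_j\to u$ in $L^1$. Its objective values tend to $I_{\rm tv}$. Hence $u$ solves (2.6) and $\int(\operatorname{div}p_j)^2|\nabla u_j|\to0$. Since $TV$ and $G$ are both lower semicontinuous along the sequence, $TV(u_j)\to TV(u)$.

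Integrating (3.6) in $t$ and using the Cauchy–Schwarz inequality gives $\int|\nabla u_j|\operatorname{div}_{p_j}X\to0$. Reshetnyak's continuity theorem [2, Theorem 2.39] yields (5.1). ∎

Take $\Omega=B_2(0)$, $\mathcal K=\mathrm{Id}$, $u_0=1_{B_1}$ and $\lambda>8a/3$. The unique solution of (2.6) is

$$
u^*=1-\frac{2a}\lambda\ \text{ in }B_1,\qquad u^*=\frac{2a}{3\lambda}\ \text{ in }\Omega\setminus B_1 .
$$

To verify this, let $z=-x$ in $B_1$ and $z=-(4-|x|^2)x/(3|x|^2)$ outside $B_1$. Then $|z|\le1$, $z=0$ on $\partial\Omega$, and $z$ is the inner normal on $\partial B_1$. Moreover $a\operatorname{div}z=\lambda(u^*-u_0)$. These are the optimality conditions for (2.6).

For a field with $X(x)=x$ near $\partial B_1$, the integral in (5.1) equals $2\pi(1-8a/(3\lambda))>0$. Therefore, for every $b>0$ and $1\le q<2$,

$$
\inf_{\mathcal W^{q,2}}(F+G)=2\pi a-\frac{8\pi a^2}{3\lambda}\ <\ \inf_{\mathcal W^{2,2}}(F+G).
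$$

The infimum on the left is not attained, because a minimizer would have image $u^*\notin W^{1,1}(\Omega)$.

## 6. Conclusion

We have classified the planar vector field formulations of Euler's elastica model with $u\in W^{1,q}$ and $\operatorname{div}p\in L^r$. Their envelope is the relaxed elastica functional when $1/q+1/r\le1$, and a multiple of the total variation otherwise (Theorems 3.4 and 3.10). The space $H^1\times H(\operatorname{div})$ lies exactly on the critical line. Enlarging $H^1$ to $BV$ removes the effect of curvature on the infimum, while small quadratic terms give solvable problems with the correct limit (Theorems 4.2, 4.4 and 4.5).

For $n\ge3$ the same line separates lower semicontinuity from collapse, but we have not proved $\overline F_{q,r}=\overline{\mathcal E}$ there. All our results concern the continuous energies and their global minimization. They make no assertion about stationary points of a discretization on a fixed grid.
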